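\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb}
\newcommand{\NI}{\medskip\noindent}
\newcommand{\e}{\epsilon}
\newcommand{\F}{\mathcal F}
\newcommand{\done}{\hfill$\Box$}
\begin{document}

\begin{center}
{\Large\bf Minimax Estimation of Trend for SDEs with Unknown Delay or Rough Drift Driven by Fractional Brownian Motion with Small Noise}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\NI{\bf Abstract:} We determine minimax rates for estimating the trend $S(t,y)$ of a stochastic differential equation with delay $\tau$ and initial value $x_0$, driven by a fractional Brownian motion with Hurst index $H\in(0,1)$ and small noise level $\e$. A mean square error of order $\e^{4/(3-H)}$ is known for a twice differentiable trend when $\tau$ and $H$ are given. We show that it is attainable, and optimal, when $\tau$, $H$ and $\e$ are all unknown, provided that $S'_y(\tau,x_0)\neq0$. For every smoothness $\beta>1$ we find how the risk depends on the size of this derivative, down to a threshold below which consistent estimation is impossible. For a known delay we find the rate for every $\beta>0$. When $\beta<1$, it can depend on the number of delay intervals that have elapsed.

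\NI{\bf Keywords and phrases:} Nonparametric estimation; Estimation of trend; Unknown delay; Minimax rate; Kink; Fractional Brownian motion.

\NI{\bf AMS Subject classification (2020):} Primary 62M09, Secondary 60G22, 62C20.

\section{Introduction}

Kutoyants (1994) developed kernel estimation of the trend for stochastic differential equations (SDEs) with small Wiener noise, and Mishra and Prakasa Rao (2011) extended it to a fractional Brownian motion (fBm) $W^H$. The equation with delay
\begin{equation}\tag{1.1}
dX_t=S(t,X_{t-\tau})\,dt+\e\,dW^H_t,\quad 0\le t\le T,\qquad X_s=x_0,\quad s\le0,
\end{equation}
was treated by Kutoyants (2019) for $H=1/2$ and by Prakasa Rao (2021) for fBm. Let $x_t$ be the solution for $\e=0$ and, given a level $x$, let $t_x$ solve $x_{t_x-\tau}=x$. Theorem 3.1 of Prakasa Rao (2021) bounds the mean square error of a kernel estimator of $S(t_x,x)$ by $C\e^{4/(3-H)}$. It assumes that $S$ is bounded away from zero, that $S$ has two bounded derivatives, and that $\tau$ and $H$ are known. A remark in that paper states, without a detailed proof, that $\e^{\beta/(\beta+1-H)}$ is the optimal rate if $S$ is Lipschitz and $f(t)=S(t,x_{t-\tau})$ has smoothness $\beta$. Another remark allows an unknown delay, but only for estimating $f(t)$ at a given time $t$, which does not locate $t_x$.

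When $S$ is known and $H=1/2$, the delay can be estimated at the rate $\e$; see Kutoyants (2021). For unknown $S$ we use the classical fact that the solution of a delay equation loses smoothness at the multiples of the delay (Bellen and Zennaro (2003)). Ding et al.\ (2026) identify the delay of a reaction-diffusion equation in this way. In our model $f$ has a kink, that is, a jump of $f'$, at $\tau$. Rates for locating a kink of fixed size in a regression function were found by Goldenshluger et al.\ (2006) and Cheng and Raimondo (2008) for white noise, and by Wishart (2009, 2011) for $H>1/2$. Changes of vanishing size in piecewise constant or polynomial signals with independent errors were studied by Wang et al.\ (2018) and Yu et al.\ (2020).

We prove the following for all $H\in(0,1)$, all $L_p$-risks and trends $S$ of H\"older smoothness $\beta$.

(a) Let $\beta>1$ and $S'_y(\tau,x_0)\ne0$. Then $S(t_x,x)$ can be estimated at the rate $\e^{\beta/(\beta+1-H)}$ without knowledge of $\tau$, $H$ or $\e$ (Corollary 3.1 and Remark 4.1). For $\beta=2$ this is the bound of Prakasa Rao (2021).

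(b) Let the delay be unknown and $|S'_y(\tau,x_0)|\ge\kappa$, where $\kappa$ may tend to zero. Consistent estimation is impossible below a threshold $\kappa$ of order $(\e^2\log(1/\e))^{(\beta-1)/(2\beta+2-2H)}$. Above it, the minimax rate is $\kappa^{-1}\e^{\beta/(\beta+1-H)}$ if $1<\beta\le2$. If $\beta>2$, there is also an intermediate zone with rate $(\e/\kappa)^{1/(2-H)}$ (Theorem 3.2).

(c) Let the delay be known and $\beta>0$. If the level $x$ is reached in the $k$-th delay interval, the minimax rate is $\e^{\min\{\beta/(\beta+1-H),\,\beta^k\}}$ (Theorem 3.1). For $\beta\ge1$ this is the rate announced by Prakasa Rao (2021); the new case is $\beta<1$.

\section{Preliminaries}

We write $W=W^H$, take it to be defined on the whole line, and put $W^*=\sup_{[0,T]}|W|$. The delay lies in a given interval $[\tau_1,\tau_2]$ with $\tau_1>0$. A known delay is the case $\tau_1=\tau_2$. For continuous $S$, equation (1.1) is solved successively on the intervals $[j\tau,(j+1)\tau]\cap[0,T]$, which we call {\it steps}. The solution is unique and is a continuous functional of the driving path. We observe $\{X_t,0\le t\le T\}$ and denote its law by $P_{S,\tau}$. The limit equation is
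\[
\frac{dx_t}{dt}=f(t):=S(t,x_{t-\tau}),\quad 0\le t\le T,\qquad x_s=x_0,\quad s\le 0 .
\]
Fix $\alpha>0$ and a level $x$ with $x_0<x<x_0+\alpha(T-\tau_2)$. If $S\ge\alpha$, there is a unique $\sigma$ with $x_\sigma=x$, and $\sigma\le(x-x_0)/\alpha$. Then $t_x=\sigma+\tau$, and the quantity to be estimated is
\[
\vartheta=\vartheta(S,\tau)=S(t_x,x)=f(t_x).
\]
We write $\|\cdot\|_p$, $p\ge1$, for the $L_p$-norm of a random variable and $K$ for the Kullback--Leibler divergence. Positive constants $c,C$ may change from line to line.

The first lemma handles kernels centred at random times. Let
\[
\omega_\ell(t)=\ell^{-H}\sup_{|u|\le\ell}|W_{t+u}-W_t| .
\]

\NI{\bf Lemma 2.1:} (i) If $U$ is an interval of length at most $n\ell$, $n\ge1$, then $P(W^*+\sup_U\omega_\ell>z)\le Cne^{-cz^2}$ for $z>0$.

(ii) For $b>0$, each moment of $\sup_t\omega_\ell(t)(1+|t-t_0|/\ell)^{-b}$ is bounded uniformly in $\ell$ and $t_0$.

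\NI{\bf Proof:} By self-similarity and stationarity of increments, the supremum of $\omega_\ell$ over an interval of length $\ell$ has the law of $\sup_{[0,1]}\omega_1\le2\sup_{[-1,2]}|W|$. This variable and $W^*$ have Gaussian tails by Fernique's theorem. A union bound gives (i), and it bounds the tail of the variable in (ii) by $C\sum_{n\ge1}\exp(-cz^2n^{2b})$. \done

\medskip
For the lower bounds we use the spectral representation of fBm (see Schmidt-Hieber (2014), Section 3). Let $\F g(\xi)=\int e^{-i\xi t}g(t)dt$. There is $c_H>0$ such that we may take $W_t=\mathcal N(\F1_{[0,t]})$, $t\ge0$, where $\mathcal N$ is an isonormal process on the Hermitian functions in $L_2(c_H|\xi|^{1-2H}d\xi)$. For bounded real functions with compact support, put
\[
\langle g_1,g_2\rangle_H=\frac1{4\pi^2c_H}\int\F g_1\,\overline{\F g_2}\,|\xi|^{2H-1}d\xi,\qquad \|g\|_H^2=\langle g,g\rangle_H .
\]
If $\|g\|_H<\infty$, let $Z(g)=\mathcal N((2\pi c_H)^{-1}|\xi|^{2H-1}\F g)$. Then $EZ(g_1)Z(g_2)=\langle g_1,g_2\rangle_H$, and $EZ(g)W_t=\int_0^tg$ by Parseval's identity. By the Cameron--Martin formula,
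\begin{equation}\tag{2.1}
W+\int_0^\cdot g\ \text{ has the law of $W$ under }\Lambda(g)\,dP,\qquad \Lambda(g)=e^{Z(g)-\|g\|_H^2/2}.
\end{equation}
The inner product is translation invariant, and it is multiplied by $\ell^{2-2H}$ when each $g_i$ is replaced by $g_i(\cdot/\ell)$.

\NI{\bf Lemma 2.2:} (i) If $g$ vanishes outside an interval of length $\ell$ and has total variation $V$ on the line, then $\|g\|_H\le CV\ell^{1-H}$.

(ii) If $g$ has bounded variation and vanishes outside $[-1,1]$, then $|\langle g(\cdot-z),g\rangle_H|\le C_g|z|^{-2H}$ for $|z|\ge4$.

(iii) Let $a$ be Lipschitz and vanish outside $[-1,1]$, let $\chi$ be smooth with compact support, and let $v>0$, $0<\rho\le1$. Then
\[
u(s)=a(s)[\chi(vs_++\rho W_{s_+})-\chi(vs_+)]
\]
satisfies $E\|u\|_H^2\le C\rho^2$, where $C$ depends only on $H,v,\chi$ and a bound for the Lipschitz constant of $a$.

\NI{\bf Proof:} (i) Integrate the bound $|\F g(\xi)|\le V\min(\ell,1/|\xi|)$.

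(ii) The Fourier transform of the distribution $|\xi|^{2H-1}$ is even and homogeneous of degree $-2H$. Away from the origin it is therefore a multiple of $|t|^{-2H}$. So for functions with disjoint supports, $\langle g_1,g_2\rangle_H$ is a fixed multiple of $\iint g_1(t)g_2(s)|t-s|^{-2H}dtds$. This holds first for smooth functions and then, by mollification, for those in (ii).

(iii) Write $u(s)=\rho\,a(s)W_{s_+}\int_0^1\chi'(vs_++z\rho W_{s_+})dz$. The integral is bounded, and its increments are at most $C(|s-s'|+|W_{s_+}-W_{s'_+}|)$. Hence
\[
Eu(s)^2\le C\rho^2,\qquad E(u(s)-u(s'))^2\le C\rho^2\min(1,|s-s'|^{2H}).
\]
If $H\le1/2$, splitting the integral at $|\xi|=1$ gives $\|u\|_H^2\le C\int u^2$. If $H>1/2$, Plancherel's theorem gives $\|u\|_H^2=C\iint(u(s)-u(s'))^2|s-s'|^{-2H}dsds'$, and the integrand vanishes unless $s$ or $s'$ lies in $[-1,1]$. Take expectations in both cases. \done

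\NI{\bf Lemma 2.3:} Let $S_0,S_1$ be bounded and continuous, and let $X$ solve (1.1) with trend $S_0$ and delay $\theta_0>0$. For $\theta_1>0$, put $u(t)=S_0(t,X_{t-\theta_0})-S_1(t,X_{t-\theta_1})$ on $[0,T]$ and $u=0$ elsewhere. Suppose that, for some $s_0\ge0$, the function $u$ vanishes outside $[s_0,T]$ and depends only on $\{W_s,0\le s\le s_0\}$. Then
\[
K(P_{S_0,\theta_0},P_{S_1,\theta_1})\le E\|u\|_H^2/(2\e^2).
\]

\NI{\bf Proof:} The process $X$ also solves the equation with $(S_1,\theta_1)$ driven by $W+\e^{-1}\int_0^\cdot u$. So it suffices to bound the divergence between the law of this path and the law of $W$, both restricted to rational times. Let $\mathcal G$ be generated by $\{W_s,0\le s\le s_0\}$, and put $W'_t=E[W_t|\mathcal G]$. Then $W''=W-W'$ is independent of $\mathcal G$.

Let $g$ be non-random, with $\|g\|_H<\infty$, and vanish outside $[s_0,T]$. Then $Z(g)$ is uncorrelated with $W_s$, $0\le s\le s_0$, so $EZ(g)W''_t=\int_0^tg$. Thus (2.1) holds for $W''$, and the divergence between the laws of $W''+\int_0^\cdot g$ and $W''$ is at most $E\Lambda(g)\log\Lambda(g)=\|g\|_H^2/2$. Given $\mathcal G$, both $W'$ and $u$ are fixed. Apply the last bound conditionally with $g=u/\e$ and use the joint convexity of $K$. \done

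\medskip
Finally, if two laws $P_0,P_1$ have parameter values $\vartheta_0,\vartheta_1$, then every estimator $\bar\vartheta$ satisfies (Tsybakov (2009), Theorem 2.2(iii))
\begin{equation}\tag{2.2}
\max_{i=0,1}E_i|\bar\vartheta-\vartheta_i|\ge\tfrac18|\vartheta_0-\vartheta_1|\,e^{-K(P_0,P_1)} .
\end{equation}

\section{Main Results}

Let $M>\alpha$, $L>0$ and $\beta>0$. Put $m=\lceil\beta\rceil-1$ and $b=\min(\beta,1)$. We denote by $\Sigma$ the class of functions $S(t,y)$ on $[0,T]\times\mathbb R$ satisfying the following conditions.

\NI$(A_1)$ $\alpha\le S\le M$.

\noindent$(A_2)$ The partial derivatives of $S$ of orders $1,\dots,m$ exist and are bounded by $L$. Those of order $m$ ($S$ itself if $m=0$) are H\"older continuous with exponent $\beta-m$ and constant $L$.

\medskip
From now on, constants depend only on $\alpha,M,L,\beta,H,T,\tau_1,\tau_2,x-x_0,p$ and the fixed auxiliary functions. All statements are for $\e$ below a bound depending on the same quantities. The bandwidth is
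\[
h=\e^{1/(\beta+1-H)},\qquad\text{so that}\qquad \e\le\e h^{H-1}=h^\beta .
\]
Fix smooth kernels $G_0,G_1$ supported in $[1/2,1]$ with $\int u^iG_j(u)du=1_{\{i=j\}}$ for $0\le i\le m+1$. A bump function times a suitable polynomial will do. Put $G^-(u)=G(-u)$. For a smooth $G$ supported in $[-1,1]$, define pathwise
\[
Y_\ell(G,t)=\frac1\ell\int G\Big(\frac{s-t}\ell\Big)dX_s:=-\frac1\ell\int G'(u)X_{t+\ell u}\,du .
\]
Since $\int G'=0$, we have
\begin{equation}\tag{3.1}
\Big|Y_\ell(G,t)-\int G(u)S(t+\ell u,X_{t+\ell u-\tau})du\Big|\le C\e\ell^{H-1}\omega_\ell(t).
\end{equation}
Let $\hat f_+(t)=Y_h(G_0,t)$ and $\hat f_-(t)=Y_h(G_0^-,t)$. As in Kutoyants (2019) and Prakasa Rao (2021), we centre the kernel by means of a passage time,
\[
\hat\sigma=\min\big(\inf\{t\ge0:X_t\ge x\},\ T-\tau_2-2h\big).
\]
For a trial delay $\theta\in[\tau_1,\tau_2]$, put $\hat t=\hat\sigma+\theta$ and
\[
\hat S(\theta)=\begin{cases}\hat f_+(\hat t)&\text{if the fractional part of $\hat t/\theta$ is less than }1/2,\\ \hat f_-(\hat t)&\text{otherwise.}\end{cases}
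\]
The window used, $[\hat t,\hat t+h]$ or $[\hat t-h,\hat t]$, then has no multiple of $\theta$ in its interior. This matters because $f$ is only piecewise smooth.

\NI{\bf Lemma 3.1:} Let $S\in\Sigma$.

(i) If $\beta\ge1$, then $f$ is Lipschitz on $[0,T]$ with constant $C$. On each step, its derivatives up to order $m$ and the $(\beta-m)$-H\"older constant of $f^{(m)}$ are bounded by $C$.

(ii) $D_j:=\sup_{t\le\min(j\tau,T)}|X_t-x_t|\le C(1+W^*)\e^{b^{j-1}}$ for $1\le j\le\lceil T/\tau\rceil$. If $\beta\ge1$, then $D_j\le C\e W^*$.

(iii) $\alpha|\hat\sigma-\sigma|\le|X_\sigma-x_\sigma|+2\e W^*$.

\NI{\bf Proof:} (i) On the first step $f=S(\cdot,x_0)$. On each later step, $t\mapsto x_{t-\tau}$ has derivative $f(t-\tau)$. The chain rule and induction over at most $\lceil T/\tau_1\rceil$ steps give the second claim. The first follows because $f$ is continuous.

(ii) Iterate the inequalities $D_1\le\e W^*$ and $D_{j+1}\le LTD_j^b+\e W^*$.

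(iii) For $0\le s\le t\le T$ we have $X_t-X_s\ge\alpha(t-s)-2\e W^*$. Also $\sigma<T-\tau_2-2h$ for small $\e$. If $\hat\sigma\le\sigma$, then $X_{\hat\sigma}=x_\sigma$, and we take $(s,t)=(\hat\sigma,\sigma)$. Otherwise $X_{\hat\sigma}\le x_\sigma$, and we take $(s,t)=(\sigma,\hat\sigma)$. \done

\medskip
For $\beta\ge1$ and $\ell\le1$, part (ii) and (3.1) give
\begin{equation}\tag{3.2}
\Big|Y_\ell(G,t)-\int G(u)f(t+\ell u)du\Big|\le C\e\ell^{H-1}(W^*+\omega_\ell(t)).
\end{equation}
Let $\zeta=\sup_t\omega_h(t)(1+|t-t_x|/h)^{-b}$. Its moments are bounded by Lemma 2.1(ii).

\NI{\bf Lemma 3.2:} Let $\beta\ge1$ and $S\in\Sigma$. For any random variable $\theta$ with values in $[\tau_1,\tau_2]$,
\[
\|\hat S(\theta)-\vartheta\|_p\le C(h^\beta+\|\theta-\tau\|_{2p}).
\]

\NI{\bf Proof:} Let $\bar f(t)=\int G_0(u)f(t\pm hu)du$, with the sign used in $\hat S(\theta)$. Suppose that a point $i\tau$ is interior to the window. Since $i\theta$ is not, a translation of the window by some $s$ with $|s|\le\min(h,i|\theta-\tau|)$ makes $i\tau$ an endpoint. If there is no such point, put $s=0$. In both cases the translated window lies in one step, and Taylor's formula gives $|\bar f(\hat t+s)-f(\hat t+s)|\le Ch^\beta$. As $f$ and $\bar f$ are Lipschitz,
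\[
|\bar f(\hat t)-f(t_x)|\le C(h^\beta+|\theta-\tau|+|\hat t-t_x|).
\]
By (3.2) and $h^\beta\le h$,
\[
|\hat S(\theta)-\bar f(\hat t)|\le Ch^\beta(W^*+\omega_h(\hat t))\le C(W^*+\zeta)(h^\beta+|\hat t-t_x|).
\]
Lemma 3.1 gives $|\hat t-t_x|\le C\e W^*+|\theta-\tau|$. The Cauchy--Schwarz inequality completes the proof. \done

\medskip
We first treat a known delay. For $k\ge1$ let
\[
\Sigma_k=\{S\in\Sigma:(k-1)\tau<\sigma\le k\tau\},\qquad \gamma_k=\min\Big\{\frac{\beta}{\beta+1-H},\ \beta^k\Big\}.
\]

\NI{\bf Theorem 3.1:} Let $\tau$ be known, $\beta>0$, $H\in(0,1)$ and $p\ge1$.

(i) For every $k$ and every $S\in\Sigma_k$, $\ \|\hat S(\tau)-\vartheta\|_p\le C\e^{\gamma_k}$.

(ii) If $(k-1)\tau<(x-x_0)/v<k\tau$ for some $v\in(\alpha,M)$, then every estimator $\bar\vartheta$ satisfies $\sup_{\Sigma_k}\|\bar\vartheta-\vartheta\|_p\ge c\e^{\gamma_k}$.

In particular, the minimax risk over $\Sigma$ is of exact order $\e^{\gamma_k}$ with $k=\lceil(x-x_0)/(\alpha\tau)\rceil$.

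\NI{\bf Proof:} (i) For $\beta\ge1$ this is Lemma 3.2. Let $\beta<1$ and $D=|X_\sigma-x|+\e W^*$. By Lemma 3.1, $D\le C(1+W^*)\e^{\beta^{k-1}}$ and $|\hat t-t_x|\le CD$. For $|s-\hat t|\le h$,
\[
|X_{s-\tau}-x|\le|X_\sigma-x|+M|s-t_x|+2\e W^*\le C(h+D),
\]
so $|S(s,X_{s-\tau})-\vartheta|\le C(h+D)^\beta$. Now (3.1) gives
\[
|\hat S(\tau)-\vartheta|\le C(h+D)^\beta+Ch^\beta\omega_h(\hat t)\le C(1+\zeta)(h+D)^\beta .
\]
The $L_p$-norm of the right side is at most $C(h^\beta+\e^{\beta^k})$.

(ii) We may assume $x_0=0$. Put $\sigma_0=x/v$, and fix a smooth $\varphi$ supported in $[-1,1]$ with $\varphi(0)=1$. First take
\[
S_0=v,\qquad S_1(t,y)=v+c_0h^\beta\varphi((t-\sigma_0-\tau)/h).
\]
For a small constant $c_0$, both lie in $\Sigma_k$ and have $\sigma=\sigma_0$. Their values of $\vartheta$ differ by $c_0h^\beta$. Lemmas 2.3 and 2.2(i) give $K\le C\e^{-2}h^{2\beta+2-2H}=C$. So (2.2) yields the lower bound $ch^\beta$.

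It remains to obtain $c\e^{\beta^k}$ for $\beta<1$. Let $\phi(z)=\min(1,z_+)^\beta$ and take
\[
S_0(t,y)=v+c_0\,\phi\big(y-v(t-\tau)_+\big),\qquad S_1=S_0+\e .
\]
Both lie in $\Sigma$ for small $c_0$. In Lemma 2.3 we have $u=-\e1_{[0,T]}$, so $K\le C$. Under $S_0$ the limit solution is $vt$, and hence $\sigma=\sigma_0$ and $\vartheta=v$. Under $S_1$ the function $z_t=x_t-vt_+$ satisfies
\[
z'_t=\e+c_0\phi(z_{t-\tau}),\quad t>0,\qquad z_t=0,\quad t\le0 .
\]
It is nondecreasing, and $z_T\to0$ as $\e\to0$ by induction over the steps. Thus $\sigma\to\sigma_0$ and $S_1\in\Sigma_k$ for small $\e$.

Put $\eta=(\sigma_0-(k-1)\tau)/(k+1)$ and $s_j=(j-1)\tau+j\eta$. Then $s_k<\sigma_0$, so $s_k\le\sigma$ for small $\e$. We have $z_{s_1}\ge\e\eta$ and, for $j<k$,
\[
z_{s_{j+1}}\ge c_0\int_{s_j+\tau}^{s_j+\tau+\eta}\phi(z_{t-\tau})dt\ge c_0\eta\,z_{s_j}^\beta .
\]
Hence $z_\sigma\ge c\e^{\beta^{k-1}}$ and $\vartheta(S_1,\tau)=v+\e+c_0z_\sigma^\beta\ge v+c\e^{\beta^k}$. Apply (2.2) again.

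For the last assertion, note that the stated $k$ is the largest index for which $\Sigma_k$ is non-empty, that $\gamma_k$ is nonincreasing in $k$, and that (ii) applies with $v$ slightly above $\alpha$. \done

\medskip
Now let the delay be unknown, with $\tau_1<\tau_2$, and let $\beta>1$. By the chain rule,
\[
J:=f'(\tau+)-f'(\tau-)=S'_y(\tau,x_0)\,S(0,x_0).
\]
Define
\[
\Theta(\kappa)=\{(S,\tau)\in\Sigma\times[\tau_1,\tau_2]:|S'_y(\tau,x_0)|\ge\kappa\},
\]
so that $|J|\ge\alpha\kappa$ on $\Theta(\kappa)$. Put
\[
\ell_0=\big(\e\sqrt{\log(1/\e)}\big)^{\frac1{\beta+1-H}},\qquad \kappa_\e=\ell_0^{\beta-1},\qquad d=(\e/\kappa)^{\frac1{2-H}},\qquad \nu=4-2H .
\]
We estimate $\tau$ in two stages, using a threshold $\lambda$ and a radius $w$. Comparing one-sided kernel estimates goes back at least to M\"uller (1992). The plan of first localizing and then minimizing the modulus of a statistic which vanishes at the change is that of Goldenshluger et al.\ (2006).

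{\it Stage 1.} Let $\Delta_\ell(t)=\ell^{-1}Y_\ell(G_1+G_1^-,t)$, $\ell_j=2^{-j}\ell_0$ and $I_{-1}=[\tau_1,\tau_2]$. For $j=0,1,\dots$, let $\tilde\tau_j$ be the smallest $t\in I_{j-1}$ with $|\Delta_{\ell_j}(t)|\ge\lambda$, or the left endpoint of $I_{j-1}$ if there is none. Put $I_j=I_{j-1}\cap[\tilde\tau_j,\tilde\tau_j+\ell_j]$. Let $\tilde\tau$ be the common point of these nested intervals.

{\it Stage 2.} Let $\hat\tau$ be the smallest minimizer of $|\hat f_+(t)-\hat f_-(t)|$ over the set $\{t\in[\tau_1,\tau_2]:|t-\tilde\tau|\le w\}$.

\NI{\bf Lemma 3.3:} There are constants $B_1\ge1$ and $c_1>0$ such that, if $\kappa\ge B_1\kappa_\e$, $\lambda=\alpha\kappa/2$ and $0<w\le\min(h/4,c_1\kappa)$, then for all $(S,\tau)\in\Theta(\kappa)$,
\[
\|\hat\tau-\tau\|_p\le\frac{Ch^\beta}{|S'_y(\tau,x_0)|}+Cd\,e^{-c(w/d)^\nu}.
\]

\NI{\bf Proof:} Let $\bar\Delta_\ell(t)=\ell^{-1}\int G_1(u)[f(t+\ell u)+f(t-\ell u)]du$. For $\ell\le\ell_0$, Taylor's formula on each side of $t$ gives
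\[
|\bar\Delta_\ell(\tau)-J|\le C\kappa_\e,\qquad|\bar\Delta_\ell(t)|\le C\kappa_\e\quad\text{for }\tau_1\le t\le\tau-\ell .
\]
For large $B_1$, these bounds are at most $\lambda/4$. Let $U_0=[\tau_1,\tau]$ and $U_j=U_0\cap[\tau-\ell_{j-1},\tau]$ for $j\ge1$. Consider the events
\[
\Gamma_j=\Big\{\sup_{U_j}|\Delta_{\ell_j}-\bar\Delta_{\ell_j}|\le\lambda/2\Big\}.
\]
Suppose that $\tau\in I_{j-1}$ and that $\Gamma_j$ occurs. All points $t\le\tau$ of $I_{j-1}$ lie in $U_j$. Since $|J|\ge2\lambda$, we have $|\Delta_{\ell_j}(\tau)|\ge5\lambda/4$, whereas $|\Delta_{\ell_j}(t)|\le3\lambda/4$ for $t\in I_{j-1}$ with $t\le\tau-\ell_j$. Hence $\tau-\ell_j<\tilde\tau_j\le\tau$, and $\tau\in I_j$. By induction, $|\tilde\tau-\tau|\le\ell_j$ on $\Gamma_0\cap\dots\cap\Gamma_j$.

Note that $(\kappa\ell^{2-H}/\e)^2=(\ell/d)^\nu$ and $(\ell_0/d)^\nu=(\kappa/\kappa_\e)^2\log(1/\e)$. Also $\ell_0\ge\e$. So (3.2) and Lemma 2.1(i) give, for large $B_1$,
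\[
P(\Gamma_0^c)\le C\ell_0^{-1}\e^{cB_1^2}\le C\e^p,\qquad P(\Gamma_j^c)\le Ce^{-c(\ell_j/d)^\nu},\quad j\ge1 .
\]
Decomposing according to the first $j$ for which $\Gamma_j$ fails, we get
\begin{equation}\tag{3.3}
\begin{split}
E\big[|\tilde\tau-\tau|^p1_{\{|\tilde\tau-\tau|>w\}}\big]&\le C\e^p+C\sum_{j\ge1:\,2\ell_j>w}\ell_j^p\,e^{-c(\ell_j/d)^\nu}\\
&\le C\e^p+Cd^pe^{-c'(w/d)^\nu}.
\end{split}
\end{equation}
In the last step, half of the exponent is bounded using $\ell_j>w/2$, and the remaining dyadic sum is at most $Cd^p$. On the event in (3.3) we have $|\hat\tau-\tau|\le2|\tilde\tau-\tau|$.

Suppose now that $|\tilde\tau-\tau|\le w$. Then $\tau$ belongs to the search set of Stage 2, and every $t$ in this set satisfies $|t-\tau|\le2w\le h/2$. Let $\Pi_+$ and $\Pi_-$ be the right and left Taylor polynomials of $f$ at $\tau$ of degree $m$, and put $\Pi=\Pi_+-\Pi_-$. For $u\in[1/2,1]$ we have $t-hu\le\tau\le t+hu$. Since $G_0$ reproduces polynomials of degree $m$, (3.2) gives, on the search set,
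\[
|\hat f_+(t)-\hat f_-(t)-\Pi(t)|\le\Xi:=Ch^\beta\Big(1+W^*+\sup_{|s-\tau|\le h}\omega_h(s)\Big).
\]
As $f$ is continuous, $\Pi(\tau)=0$ and $|\Pi(t)-J(t-\tau)|\le C(t-\tau)^2$. For small $c_1$ it follows that $|\Pi(t)|\ge|J||t-\tau|/2$ on the search set. Comparing the criterion at $\hat\tau$ and at $\tau$ gives $|\Pi(\hat\tau)|\le2\Xi$. Thus $|\hat\tau-\tau|\le4\Xi/|J|$.

Finally, $\|\Xi\|_p\le Ch^\beta$ by Lemma 2.1(i). Combine this with (3.3), using $\e\le h^\beta$ and $|S'_y|\le L$. \done

\medskip
Let $\mathcal R_\e(\kappa)=\inf_{\bar\vartheta}\sup_{\Theta(\kappa)}\|\bar\vartheta-\vartheta\|_p$, the infimum being over all estimators, and put
\[
r_\e(\kappa,z)=\frac{\e^{\beta/(\beta+1-H)}}{\kappa}+\Big(\frac\e\kappa\Big)^{1/(2-H)}\exp\Big(-z\,\frac{\kappa^{6-2H}}{\e^2}\Big).
\]

\NI{\bf Theorem 3.2:} Let $\tau_1<\tau_2$, $\beta>1$, $H\in(0,1)$ and $p\ge1$. There are positive constants $B_0,B_1,\kappa_0,c,C$ such that the following hold for all small $\e$.

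(i) If $B_1\kappa_\e\le\kappa\le\kappa_0$, then
\[
c\,r_\e(\kappa,C)\le\mathcal R_\e(\kappa)\le C\,r_\e(\kappa,c).
\]
The upper bound is attained by $\hat S(\hat\tau)$ with $\lambda=\alpha\kappa/2$ and $w=\min(h/4,c_1\kappa)$.

(ii) If $0\le\kappa\le B_0\kappa_\e$, then $\mathcal R_\e(\kappa)\ge c$.

The same bounds hold for the minimax risk of estimating $\tau$.

\NI{\bf Proof:} {\it Upper bound.} Apply Lemma 3.2, and Lemma 3.3 with $2p$ in place of $p$. If $w=c_1\kappa$, use $(\kappa/d)^\nu=\kappa^{6-2H}/\e^2$. If $w=h/4$, use
\begin{equation}\tag{3.4}
d\,e^{-c(h/d)^\nu}\le Cd\,(d/h)^{1-H}=Ch^\beta/\kappa .
\end{equation}

{\it A family of alternatives.} Assume $x_0=0$. Fix $v\in(\alpha,M)$, put $\sigma_0=x/v$ and $t_0=\tau_1+\sigma_0$, and choose $\eta>0$ with $8\eta<\min(1,\tau_1,\sigma_0,\tau_2-\tau_1)$. Let $\mathcal I=[\tau_1-2\eta,\tau_1+2\eta]$. By the norm of a function $R(t,y)$ we mean the least number which bounds $|R|$ and can serve as $L$ in $(A_2)$. If $F$ and all its derivatives are bounded, then the norm of $\ell^\beta F(\cdot/\ell)$ is bounded uniformly in $\ell\le1$.

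Let $q$ be smooth, equal to $c_0(t-t_0)$ for $|t-t_0|\le2\eta$ and to zero for $|t-t_0|\ge3\eta$. Take $q$ (with $c_0>0$) and $\rho_0\in(0,\alpha/32]$ so small that
\begin{equation}\tag{3.5}
S(t,y)=v+q(t)+R(t,y)
\end{equation}
lies in $\Sigma$ whenever $R$ has norm at most $\rho_0$. We use only such $R$ which vanish for $t\notin\mathcal I$, and only delays $\theta\in[\tau_1,\tau_1+\eta]$.

For two members of this family, the passage times $\sigma$ differ by at most $\alpha^{-1}\int|f_0-f_1|$. Comparison with $R=0$ gives $|\sigma-\sigma_0|\le\eta/8$. Hence $t_x\notin\mathcal I$, $|t_x-t_0|\le2\eta$, and
\begin{equation}\tag{3.6}
\vartheta=v+c_0(\sigma+\theta-t_0).
\end{equation}
Every trend (3.5) equals $v$ for $t\le2\eta$. So, under any member of the family and for any of our delays $\theta$,
\begin{equation}\tag{3.7}
X_{t-\theta}=v(t-\theta)_++\e W_{(t-\theta)_+},\qquad x_{t-\theta}=v(t-\theta)_+,\qquad t\in\mathcal I .
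\end{equation}
Thus Lemma 2.3 applies with $s_0=2\eta$ in all the comparisons below. Fix a smooth $\chi$ with compact support such that $\chi(y)=y$ for $|y|\le v$.

{\it Lower bound in (i).} For $0<\delta\le\eta$, consider the delays $\theta_0=\tau_1$, $\theta_1=\tau_1+\delta$ and the perturbations
\[
R_i(t,y)=g_i(t)+a_i(t)\chi(y),\qquad i=0,1,
\]
where $g_i,a_i$ vanish outside $\mathcal I$ and the $a_i$ have Lipschitz constants at most $C$. The $i$-th hypothesis lies in $\Theta(\kappa)$ if $R_i$ has norm at most $\rho_0$ and $|a_i(\theta_i)|=\kappa$. By (3.7),
\[
f_i(t)=v+q(t)+g_i(t)+v\,a_i(t)(t-\theta_i)_+ .
\]
The function $u$ of Lemma 2.3 differs from $f_0-f_1$ by two translates of processes of the form in Lemma 2.2(iii), with $\rho=\e$. Hence $K\le C(1+\e^{-2}\|f_0-f_1\|_H^2)$.

In both constructions below, $\int|f_0-f_1|\le v\kappa\eta\delta$, which is at most $\alpha\delta/2$ for small $\kappa_0$. By (3.6), the two values of $\vartheta$ then differ by at least $c_0\delta/2$, and (2.2) gives
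\begin{equation}\tag{3.8}
\mathcal R_\e(\kappa)\ge c\,\delta\exp(-C\e^{-2}\|f_0-f_1\|_H^2).
\end{equation}
Let $\psi$ be smooth, supported in $\mathcal I$ and equal to $1$ on $[\tau_1,\tau_1+\eta]$. We choose a small constant $c_2\le1$ first and $\kappa_0\le c_2\eta$ afterwards. Since $\kappa\ge\kappa_\e\ge h^{\beta-1}$, we have $h^\beta/\kappa\le h$ and $d\le h$.

The first construction is the usual one for a change-point (Goldenshluger et al.\ (2006), Wishart (2011)). Let $\Psi$ be smooth and nondecreasing, with $\Psi=0$ on $(-\infty,0]$ and $\Psi=1$ on $[1,\infty)$. Take
\[
\delta=c_2h^\beta/\kappa,\quad a_0=a_1=\kappa\psi,\quad g_0=0,\quad g_1(t)=v\kappa\delta\,\psi(t)\Psi((t-\tau_1)/h).
\]
The norms of the $R_i$ are at most $C(\kappa_0+c_2)\le\rho_0$. The difference
\[
f_1(t)-f_0(t)=v\kappa\big[\delta\Psi((t-\tau_1)/h)-\min((t-\tau_1)_+,\delta)\big]
\]
vanishes outside $[\tau_1,\tau_1+h]$, is bounded by $v\kappa\delta$, and has total variation at most $2v\kappa\delta$. By Lemma 2.2(i), $\|f_0-f_1\|_H\le Ch^{\beta+1-H}=C\e$. So (3.8) gives $\mathcal R_\e(\kappa)\ge ch^\beta/\kappa$.

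In the second construction the two kinks have opposite signs. Take $\delta=\max(d,\kappa/c_2)$, $g_0=g_1=0$ and
\[
a_0(t)=\frac\kappa\delta(t-\theta_1)\psi(t),\qquad a_1(t)=\frac\kappa\delta(t-\theta_0)\psi(t).
\]
Then $|a_i(\theta_i)|=\kappa$, and the norms of the $R_i$ are at most $Cc_2\le\rho_0$. Now
\[
f_0(t)-f_1(t)=\frac{v\kappa}\delta(t-\theta_0)(t-\theta_1)1_{[\theta_0,\theta_1]}(t),
\]
which has total variation $v\kappa\delta/2$. So $\|f_0-f_1\|_H^2\le C\kappa^2\delta^{4-2H}\le C(\e^2+\kappa^{6-2H})$, and (3.8) gives $\mathcal R_\e(\kappa)\ge cd\exp(-C\kappa^{6-2H}/\e^2)$. The two constructions together prove (i).

{\it Proof of (ii).} We use the second moment method for mixtures (Ingster and Suslina (2003)). Write $\ell=\ell_0$ and let $\varphi$ be as in the proof of Theorem 3.1. Let $P_\theta$ be the law corresponding to the delay $\theta$ and the perturbation
\[
R_\theta(t,y)=B_0\ell^\beta\varphi((t-\theta)/\ell)\,\chi(y/\ell).
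\]
For small $B_0$ its norm is at most $\rho_0$. Also $S'_y(\theta,0)=B_0\kappa_\e\ge\kappa$. With $\varphi_1(s)=vs_+\varphi(s)$, the function $f$ for this hypothesis is
\[
f_\theta=v+q+\e g_\theta,\qquad g_\theta(t)=B_0\e^{-1}\ell^\beta\varphi_1((t-\theta)/\ell).
\]
Let $Q_\theta$ and $Q$ be the laws of $\int_0^\cdot f_\theta+\e W$ and $\int_0^\cdot(v+q)+\e W$.

Apply Lemma 2.3 with $S_1(t,y)=f_\theta(t)$. By (3.7) and self-similarity, $u(\theta+\ell\,\cdot)$ has the law of $B_0\ell^\beta$ times the process in Lemma 2.2(iii), with $a=\varphi$ and $\rho=\e\ell^{H-1}\le1$. Hence
\[
K(P_\theta,Q_\theta)\le C\e^{-2}\ell^{2\beta+2-2H}\rho^2=C\ell^{2\beta}.
\]
By Pinsker's inequality, $P_\theta-Q_\theta\to0$ in total variation, uniformly in $\theta$.

Let $\mathcal T_0\subset[\tau_1,\tau_1+\eta/4]$ and $\mathcal T_1\subset[\tau_1+3\eta/4,\tau_1+\eta]$ be grids of spacing $\sqrt\ell$, each with $N\ge c\ell^{-1/2}$ points. By scaling and Lemma 2.2(ii), for distinct grid points $\theta,\theta'$,
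\[
\|g_\theta\|_H^2=B_0^2\|\varphi_1\|_H^2\log(1/\e),\qquad|\langle g_\theta,g_{\theta'}\rangle_H|\le C\ell^H\log(1/\e).
\]
Therefore
\[
E\Big(\frac1N\sum_{\theta\in\mathcal T_i}\Lambda(g_\theta)-1\Big)^2=\frac1{N^2}\sum_{\theta,\theta'\in\mathcal T_i}\big(e^{\langle g_\theta,g_{\theta'}\rangle_H}-1\big)\le\frac{\e^{-B_0^2\|\varphi_1\|_H^2}}N+o(1).
\]
This tends to zero if $B_0^2\|\varphi_1\|_H^2<1/(2\beta+2-2H)$. By (2.1), both mixtures $N^{-1}\sum_{\mathcal T_i}Q_\theta$ then approach $Q$ in total variation. Hence so do both mixtures $N^{-1}\sum_{\mathcal T_i}P_\theta$, and any test between these has error probabilities with sum at least $1-o(1)$.

By (3.6), every value of $\vartheta$ on $\mathcal T_1$ exceeds every value on $\mathcal T_0$ by at least $c_0\eta/4$. So every estimator errs by at least $c_0\eta/8$ with probability at least $1/2-o(1)$ under some $P_\theta$. This proves (ii).

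For the estimation of $\tau$, the upper bound follows from Lemma 3.3 in the same way. The lower bounds follow from the same alternatives, whose delays differ by $\delta$ in (i) and by at least $\eta/2$ in (ii). \done

\medskip
When $\kappa$ is fixed, the estimator need not depend on it, nor on $\alpha$, $M$ or $L$.

\NI{\bf Corollary 3.1:} Let $\beta>1$, and compute $\hat\tau$ with $\lambda=1/\log(1/\e)$ and $w=h/4$. For each $\kappa>0$ and all $\e\le\e_0(\kappa)$,
\[
\sup_{\Theta(\kappa)}\|\hat S(\hat\tau)-S(t_x,x)\|_p\le C\kappa^{-1}\e^{\beta/(\beta+1-H)}.
\]
In particular, for $\beta=2$ the mean square error is at most $C\kappa^{-2}\e^{4/(3-H)}$. For $\kappa\le\kappa_0$, no estimator has a maximal risk of smaller order.

\NI{\bf Proof:} Put $\kappa'=2\lambda/\alpha$. For small $\e$ we have $B_1\kappa_\e\le\kappa'\le\kappa$ and $h/4\le c_1\kappa'$, so Lemma 3.3 applies with $\kappa'$. Since $\beta>1$, the corresponding ratio $w/d$ exceeds a positive power of $1/\e$. The second term in that lemma is therefore $O(\e)$. Now use Lemma 3.2. The last assertion follows from Theorem 3.2(i). \done

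\section{Comments}

\NI{\bf Remark 4.1:} The values of $H$ and $\e$ used by the estimators can be recovered exactly from the path, by the classical argument of Gladyshev (1961). Let $\delta_n=T2^{-n}$, and let $V_n$ be the average of the squares of the $2^n$ successive increments of $X$ of length $\delta_n$. The corresponding increments of $\delta_n^{-H}W$ are standard normal, with correlation $O(i^{2H-2})$ at lag $i$. The variance of the average of their squares is at most $C2^{-n}\sum_{i=1}^{2^n}i^{4H-4}$, which is summable in $n$. So this average tends to one almost surely. The increments of the drift part are uniformly $O(\delta_n)=o(\delta_n^H)$. Hence, almost surely,
\[
H=\lim_n\tfrac12\log_2(V_n/V_{n+1}),\qquad\e^2=\lim_n\delta_n^{-2H}V_n .
\]
All our upper bounds thus hold with $H$ and $\e$ unknown, while the lower bounds hold even when they are known.

\NI{\bf Remark 4.2:} Theorem 3.2(i) splits into the following zones. If $1<\beta\le2$, then $\kappa\ge h$, and (3.4) shows that $\mathcal R_\e(\kappa)$ is of order $\kappa^{-1}\e^{\beta/(\beta+1-H)}$ throughout. If $\beta>2$, then for a large constant $B_2$,
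\[
\mathcal R_\e(\kappa)\asymp\begin{cases}(\e/\kappa)^{1/(2-H)},&B_1\kappa_\e\le\kappa\le\e^{1/(3-H)},\\[2pt] \kappa^{-1}\e^{\beta/(\beta+1-H)},&B_2\big(\e\sqrt{\log(1/\e)}\big)^{1/(3-H)}\le\kappa\le\kappa_0 .\end{cases}
\]
In the first zone the rate does not depend on $\beta$. Between the two zones, our bounds agree only up to the constant in the exponent. We have not determined the sharp constant in the threshold $\kappa_\e$, and the smoothness $\beta$ is taken as given.

\NI{\bf Remark 4.3:} For a single trend satisfying $(A_2)$ with $\beta\ge1$, condition $(A_1)$ can be relaxed, at the price of constants depending on $(S,\tau)$. In the upper bounds, $M$ is then used only to bound $f$, which is continuous on $[0,T]$ in any case. The constant $\alpha$ is used only in Lemma 3.1(iii) and to bound $|J|$ from below.

Suppose merely that $x_t$ first reaches $x>x_0$ at a time $\sigma<T-\tau_2$ with $f(\sigma)>0$. For some $c,\eta>0$ we have $x-x_t\ge c(\sigma-t)$ on $[0,\sigma]$ and $x_t-x\ge c(t-\sigma)$ on $[\sigma,\sigma+\eta]$. Evaluating these at $t=\min(\hat\sigma,\sigma+\eta)$ gives $|\hat\sigma-\sigma|\le C\sup_t|X_t-x_t|$, which replaces Lemma 3.1(iii). So $\hat S(\tau)$ still has the rate $\e^{\beta/(\beta+1-H)}$. So does the estimator of Corollary 3.1 if $\beta>1$ and $S(0,x_0)S'_y(\tau,x_0)\ne0$.

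\bigskip
\noindent{\bf References}
\begin{description}
\item Bellen, A. and Zennaro, M. (2003) {\it Numerical Methods for Delay Differential Equations}, Oxford University Press, Oxford.
\item Cheng, M.-Y. and Raimondo, M. (2008) Kernel methods for optimal change-points estimation in derivatives, {\it J. Comput. Graph. Statist.}, {\bf 17}, 56--75.
\item Ding, M.-H., Liu, H. and Lo, C.W.K. (2026) Identifying unknown time delay and spatially varying coefficients in a reaction-diffusion equation from boundary measurements, arXiv:2609.10222.
\item Gladyshev, E.G. (1961) A new limit theorem for stochastic processes with Gaussian increments, {\it Theory Probab. Appl.}, {\bf 6}, 52--61.
\item Goldenshluger, A., Tsybakov, A. and Zeevi, A. (2006) Optimal change-point estimation from indirect observations, {\it Ann. Statist.}, {\bf 34}, 350--372.
\item Ingster, Yu.I. and Suslina, I.A. (2003) {\it Nonparametric Goodness-of-Fit Testing Under Gaussian Models}, Springer, New York.
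\item Kutoyants, Yu.A. (1994) {\it Identification of Dynamical Systems with Small Noise}, Kluwer, Dordrecht.
\item Kutoyants, Yu.A. (2019) On nonparametric estimation for SDE with delay, {\it Publ. Inst. Statist. Univ. Paris}, {\bf 63}, 11--20.
\item Kutoyants, Yu.A. (2021) On multi-step estimation of delay for SDE, {\it Bernoulli}, {\bf 27}, No.~3; arXiv:2010.07624.
\item Mishra, M.N. and Prakasa Rao, B.L.S. (2011) Nonparametric estimation of trend for stochastic differential equations driven by fractional Brownian motion, {\it Statist. Infer. Stoch. Proc.}, {\bf 14}, 101--109.
\item M\"uller, H.-G. (1992) Change-points in nonparametric regression analysis, {\it Ann. Statist.}, {\bf 20}, 737--761.
\item Prakasa Rao, B.L.S. (2021) Nonparametric estimation of trend for SDEs with delay driven by fractional Brownian motion with small noise, arXiv:2104.03552.
\item Schmidt-Hieber, J. (2014) Asymptotic equivalence for regression under fractional noise, {\it Ann. Statist.}, {\bf 42}, 2557--2585.
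\item Tsybakov, A.B. (2009) {\it Introduction to Nonparametric Estimation}, Springer, New York.
\item Wang, D., Yu, Y. and Rinaldo, A. (2018) Univariate mean change point detection: penalization, CUSUM and optimality, arXiv:1810.09498.
\item Wishart, J. (2009) Kink estimation with correlated noise, {\it J. Korean Statist. Soc.}, {\bf 38}, 131--143.
\item Wishart, J.R. (2011) Minimax lower bound for kink location estimators in a nonparametric regression model with long-range dependence, arXiv:1107.5859.
\item Yu, Y., Chatterjee, S. and Xu, H. (2020) Localising change points in piecewise polynomials of general degrees, arXiv:2007.09910.
\end{description}
\end{document}
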